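# A DICHOTOMY FOR THE APPROXIMATE SOLVABILITY OF SYSTEMS OF VARIATIONAL INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Equilibrium conditions in mechanics, optimization and economics often take the form of a variational inequality

$$\bar x\in C,\qquad (\forall y\in C)\quad \langle f(\bar x),y-\bar x\rangle\geq 0, \tag{*}$$

where $C$ is a weakly compact convex subset of a real Banach space $X$, and $f$ maps $X$ into $X^*$. What one usually asks of an algorithm is an *ε-solution*, i.e. a point satisfying (\*) with $-\varepsilon$ in place of $0$.

In [14], Hoàng Tụy solved (\*) in finite dimensions by a pivoting method, assuming of $f$ little more than continuity, and then passed to the limit along finite-dimensional subspaces. Each of his infinite-dimensional theorems on (\*) needs a hypothesis of monotonicity or of compactness. So does the theory of Browder [3], Hartman and Stampacchia [7] and Brezis [2]. Monotone, compact and pseudomonotone mappings all satisfy the condition

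$$x_n\xrightarrow[w]{}x\ \Longrightarrow\ \liminf\ \langle f(x_n),x_n-x\rangle\geq0 \tag{P}$$

(see [15], Chapter 27), and this condition suffices for ε-solutions. A quite different method applies when $f$ is *potential*, i.e. the derivative of a functional. Then Ekeland's principle [5] gives ε-solutions with no monotonicity or strong compactness.

We shall prove that, for systems, these two cases are the only ones. Let $f$ be single-valued and uniformly continuous on bounded sets, and let $f^k$ act on $X^k$ as $f$ in each coordinate. *The inequality (\*) for $f^k$ has ε-solutions for all $k$, $C$ and $\varepsilon>0$ if and only if $f$ is potential or satisfies (P)* (Theorem 2). The powers cannot be omitted in general, but they can for linear and for elliptic operators:

- A bounded linear operator in Hilbert space has ε-solutions for all $C$, $\varepsilon$ and right-hand sides if and only if it is symmetric or the sum of a monotone and a compact operator. It always has exact solutions only in the second case (Theorem 4).
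- For a non-potential scalar operator $-\operatorname{div}a(\nabla u)$, under a Hölder condition on $a$, monotonicity of $a$ is necessary as well as sufficient for solvability on all $C$ (Theorem 5).

For systems of quasi-variational inequalities with suitably continuous constraints, only the alternative (P) remains (Theorem 6). We do not characterize *exact* solvability for a general nonlinear $f$.

The new part of these statements is necessity. In the earlier negative results known to us, the set is given and a bad mapping is constructed. Thus Frasca and Villani [6] found an affine mapping for which (\*) has no exact solution on a Hilbert ball. Lin and Sternfeld [10] found Lipschitz mappings without approximate fixed points on every noncompact closed convex set. Here the mapping is given, and only the convex set is at our disposal. John [9] proved a converse theorem for Minty's form of the inequality, which is a different problem.

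Throughout, an *operator on $X$* is a mapping $f:X\to X^*$ that is uniformly continuous, and hence bounded, on bounded sets. Hilbert spaces are identified with their duals. We write $f\times g$ for the operator $(x,y)\mapsto(f(x),g(y))$, and $\mathbf 1$ for the constant operator $1$ on $R$. A set is *admissible* if it is nonempty, convex and relatively weakly compact. By Krein's theorem, the convex hull of a weakly convergent sequence is admissible. The *residual* of $f$ on $C$ at $x\in C$ is $\sup_{y\in C}\langle f(x),x-y\rangle$. Its infimum over $x\in C$ is denoted by $\Delta(f,C)$.

## § 1. REDUCTIONS IN FINITE DIMENSIONS

### 1. Operators derived from a given operator.

**Definition 1.** An operator $f$ is *approximately solvable* if $\Delta(f,C)=0$ for every admissible set $C$.

Since $\Delta(f,C)=\Delta(f,\bar C)$, it would suffice to consider closed sets. For a continuous affine mapping $\Theta y=a+Ty$ from $Y$ into $X$, define the *pull-back* $\Theta^*f=T^*\circ f\circ\Theta$. Then

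$$\Delta(\Theta^*f,C)=\Delta(f,\Theta C),\qquad |\Delta(f,C)-\Delta(g,C)|\leq \operatorname{diam}C\cdot\sup_C\|f-g\|. \tag{1.1}$$

**Definition 2.** An operator on $Y$ is *derived from* $f$ if it is a limit, uniformly on bounded sets, of operators $c\,\Theta^*f^m$, where $c>0$ and $\Theta:Y\to X^m$ is continuous and affine.

Derived operators are closed under limits, positive multiples and pull-backs. They are also closed under sums: make the coefficients $c$ rational and repeat coordinates. Hence they are closed under products. By (1.1), *if all powers of $f$ are approximately solvable, so is every operator derived from $f$.*

**Lemma 1.** a) If $f$ is not monotone, then $-I$ and all constant operators on $R^d$ are derived from $f$.

b) If $f$ is not potential, then for every linear $L$ on $R^d$ there is a symmetric $S$ such that $L+S$ is derived from $f$.

*Proof.* Let $g$ be a derived operator on $R^d$. Its convolutions with nonnegative test functions are derived, being limits of positive combinations of translates. If $g$ is smooth, then $t\,g(a+tq)$ and $-t\,g(a-tq)$ are pull-backs of $g$. So the operators

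$$q\mapsto g(a)=\lim_{t\downarrow0}g(a+tq),\qquad q\mapsto g'(a)q=\lim_{t\downarrow0}\frac{g(a+tq)-g(a-tq)}{2t}$$

are derived as well.

a) Restricting $f$ to a suitable line and smoothing, we get a derived $g$ on $R$ with $g'(a)<0$ and $g(a)\neq0$ at some point $a$. Pull back these two operators by the mappings $q\mapsto\pm q_i$ and take positive combinations.

b) If the circulation of $f$ around every triangle were zero, $f$ would be the derivative of $\int_0^1\langle f(tx),x\rangle dt$. So, restricting to a suitable plane and smoothing, we get a derived $g$ on $R^2$ with some $g'(a)$ nonsymmetric. The pull-backs of $g'(a)$ by the mappings $q\mapsto(q_i,\pm q_j)$ have skew parts that positively span all skew matrices. □

### 2. Adjoining a finite-dimensional operator.

**Theorem 1.** Let $f$ be neither monotone nor potential, and let all its powers be approximately solvable. Then $f^k\times V$ is approximately solvable for every $k$ and every continuous $V:R^d\to R^d$.

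We state the main step in a form that will also serve in § 3. A function on a Hilbert space is called *smooth* here if it is $C^2$, with first and second derivatives bounded on bounded sets.

**Lemma 2.** Let $F$ be an operator on $Y$, let $Z$ be a Hilbert space, and put $L(z,P,Q)=(0,0,P)$ on $Z'=Z\times R^d\times R^d$. Assume that, for some bounded symmetric $S$ on $Z'$, the operator $F\times(L+S-\kappa I)\times\mathbf 1$ is approximately solvable for all $\kappa>0$. Then

$$F\times\Big(\nabla W+\sum_{i=1}^d p_i\nabla q_i\Big)$$

is approximately solvable for all smooth functions $W,p_i,q_i$ on $Z$.

*Proof.* Let $K\subset Y\times Z$ be admissible. Put $K'=K\times B$, where $B\subset R^{2d}$ is a ball containing $(p(z),q(z))$ for all $(y,z)\in K$. For $v=(z,P,Q)$ let

$$\tilde W(v)=W+\langle p,q-Q\rangle+\tfrac12|P-p|^2+\tfrac12|Q-q|^2,\qquad \psi(v)=\tilde W(v)-\tfrac12\langle Sv,v\rangle+\tfrac\kappa2|v|^2 .$$

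Fix $\kappa$ so large that $\psi$, regarded as a function of $x=(y,v)$, is convex on $K'$. Let $G=F\times(L+S-\kappa I)$. The set $\{(x,\tau):x\in K',\ \psi(v)\leq\tau\leq\sup_{K'}\psi\}$ is admissible. So for $0<t<1$ it contains a point $(x,\tau)$ at which $G\times\mathbf 1$ has residual at most $t^2$.

Given $x'\in K'$, compare this point with the point of the graph of $\psi$ above $x+t(x'-x)$. We get

$$t\langle G(x),x-x'\rangle+\psi(v)-\psi(v+t(v'-v))\leq t^2 .$$

By Taylor's formula, the operator $G+(0,\nabla\psi)=F\times(L+\nabla\tilde W)$ has residual $O(t)$ on $K'$ at $x$.

The $P$- and $Q$-components of $L+\nabla\tilde W$ are $P-p$ and $(P-p)+(Q-q)$. Comparing $x$ with $(y,z,p(z),q(z))$ therefore gives

$$|P-p|^2+\langle P-p,Q-q\rangle+|Q-q|^2=O(t).$$

The $z$-component is $\nabla W+\sum p_i\nabla q_i+O(|P-p|+|Q-q|)$. So the residual of the given operator on $K$ at $(y,z)$ is $O(\sqrt t)$. □

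*Proof of Theorem 1.* By (1.1) we may take $V$ to be a polynomial. Apply Lemma 2 with $F=f^k$, $Z=R^d$, $W=0$, $p=V$ and $q(z)=z$. Its hypothesis holds by Lemma 1. □

## § 2. THE DICHOTOMY IN INFINITE-DIMENSIONAL SPACES

### 1. Statement, and the sufficient conditions.

**Theorem 2.** For an operator $f$ on a real Banach space $X$, the following are equivalent.

1) Every power $f^k$ is approximately solvable.

2) For every $k$, every nonempty weakly compact convex $C\subset X^k$, every finite lower semi-continuous convex function $\varphi$ on $C$ and every $\varepsilon>0$, there is $\bar x\in C$ with
$$(\forall y\in C)\quad\langle f^k(\bar x),y-\bar x\rangle+\varphi(y)-\varphi(\bar x)\geq-\varepsilon .$$

3) $f$ is potential or satisfies (P).

Obviously 2) ⇒ 1). The implication 3) ⇒ 2) uses standard arguments, which we include for completeness. We need three known facts.

- The closed linear hull of a weakly compact set has an equivalent norm $|\cdot|$ with *property (H)*: weak convergence and convergence of norms together imply strong convergence [13].
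- In a weakly compact set, every point of the weak closure of a subset is the weak limit of a sequence from that subset (see [4]).
- For a continuous mapping on a compact convex set in $R^n$, the inequality in 2) is solvable with $\varepsilon=0$ ([14], Theorem 8).

**Lemma 3.** Let $f$ satisfy (P), let $C\subset X$ and $\varphi$ be as in 2), and let $|\cdot|$ have property (H). For every $\varepsilon>0$ there is $\bar x\in C$ that minimizes $\langle f(\bar x),y\rangle+\varphi(y)+\varepsilon|y|^2$ over $y\in C$.

*Proof.* For each nonempty finite $A\subset C$, let $x_A$ solve this problem with $\operatorname{co}A$ in place of $C$. The weak closures of the sets $\{x_B:B\supset A\}$ have a common point $\bar x$.

Given $y\in C$, choose a sequence $x_n\xrightarrow[w]{}\bar x$ in $\{x_B:B\supset\{\bar x,y\}\}$. Then

$$\langle f(x_n),x_n-u\rangle+\varphi(x_n)-\varphi(u)+\varepsilon(|x_n|^2-|u|^2)\leq0\qquad\text{for }u=\bar x,\ y. \tag{2.1}$$

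For $u=\bar x$, condition (P) and weak lower semi-continuity give $|x_n|\to|\bar x|$. Hence $x_n\to\bar x$ strongly, and we can pass to the limit with $u=y$. □

Both properties in 3) are inherited by powers. If $f$ satisfies (P), Lemma 3 gives 2). If $f^k=G'$, Ekeland's principle [5] gives $\bar x\in C$ such that

$$(\forall y\in C)\quad(G+\varphi)(y)\geq(G+\varphi)(\bar x)-\varepsilon\|y-\bar x\|.$$

Replace $y$ by $\bar x+t(y-\bar x)$, divide by $t$ and let $t\downarrow0$. This gives 2) with $\varepsilon\operatorname{diam}C$ in place of $\varepsilon$.

An operator that violates (P) is not monotone. So 1) ⇒ 3) follows from Theorem 1 and the next result.

**Theorem 3.** If the operator $f$ does not satisfy (P), then $f^k\times V$ fails to be approximately solvable for some $k$ and some continuous operator $V$ on a finite-dimensional space.

The proof occupies the next two subsections. After translating, multiplying $f$ by a positive constant and passing to a subsequence, we may assume

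$$x_n\xrightarrow[w]{}0,\qquad \Phi(x_n)\geq1,\qquad\text{where }\Phi(x)=-\langle f(x),x\rangle .$$

### 2. Control of convex combinations.

We know nothing about $f$ at convex combinations of the $x_n$, and these must belong to any convex set we construct. We therefore replace $(x_n)$ by a sequence whose proper mixtures have a smaller value of $\Phi$. The first lemma is a form of an argument of Maurey [11] and of Odell and Schlumprecht [12].

**Lemma 4.** On a separable Banach space $Y$ there is a Lipschitz convex function $h$ with the following property. Every weakly null sequence with norms bounded away from $0$ has a subsequence $(u_n)$ such that

$$\sup_{m\neq n}h\Big(\frac{u_m+u_n}2\Big)<\lim_n h(u_n).$$

*Proof.* Let $(y_i)$ be dense in $Y$, and put $h(x)=\sum2^{-i}(\|y_i+x\|-\|y_i\|)$. By a diagonal argument, we may assume that the limits

$$N(y,t)=\lim_n\|y+tu_n\|,\qquad N(y,a,t)=\lim_mN(y+au_m,t)$$

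exist for $y\in Y$ and $a,t\geq0$, uniformly on compact sets. By convexity, $N(y,\frac12,\frac12)\leq N(y,1)$.

Suppose equality holds for all $y$. The convex function $a\mapsto N(y,a,1-a)$ then takes the same value at $0,\frac12,1$, so it is constant on $[0,1]$. By homogeneity, $N(y,a,t)=N(y,a+t)$.

Take $0<\varepsilon<N(0,1)$. Choose $m_1<m_2<\dots$ so that

$$N(y+au_{m_i},t)\geq N(y,a+t)-2^{-i}\varepsilon$$

for $y\in\operatorname{co}\{0,u_{m_1},\dots,u_{m_{i-1}}\}$ and $a,t\in[0,1]$. Applying this to successive partial sums, we see that every convex combination of the $u_{m_i}$ has norm at least $N(0,1)-\varepsilon$. This contradicts Mazur's theorem.

So the inequality is strict for some $y$, hence for some $y_i$. Therefore $\lim_m\lim_nh(\frac{u_m+u_n}2)<\lim_n h(u_n)$, and a further subsequence has the required property. □

Below, $\lambda$ and $\mu$ denote finitely supported probability measures on $\{0,1,2,\dots\}$, and $u_\lambda=\sum\lambda_nu_n$.

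**Lemma 5.** There are $\eta\in(0,\frac1{100})$, $\gamma\in(0,1)$ and a weakly null sequence $(u_n)_{n\geq0}$ such that:

a) $\Phi(u_n)\geq1-\gamma/6$ for all $n$;

b) if $\max_n\lambda_n\leq1-\eta$, then $\Phi(u_\lambda)\leq1-\gamma$;

c) if $\lambda_m\geq1-2\eta$, then $\langle f(u_\lambda),u_n-u_m\rangle\geq\frac12$ for all $n\neq m$.

*Proof.* Let $Y$ be the closed linear hull of the $x_n$, and let $h$ be as in Lemma 4. Put $K_N=\operatorname{co}\{x_n:n\geq N\}$ and

$$r_N=\inf\{h(u):u\in K_N,\ \Phi(u)\geq1-1/N\}.$$

The $r_N$ increase to a finite limit $r$. Choose $u_n\in K_n$ with $\Phi(u_n)\geq1-1/n$ and $h(u_n)\to r$. This sequence is weakly null, and its norms are eventually bounded away from $0$. By Lemma 4 we may assume, for some $\kappa>0$, that $h(\frac{u_m+u_n}2)\leq r-\kappa$ whenever $m\neq n$.

We may also assume that the restrictions of $f(u_m)$ to $Y$ converge weakly\* to some $y^*$. Then

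$$\lim_n\langle f(u_m),u_n\rangle=0,\qquad \lim_m\langle f(u_m),u_n\rangle=\langle y^*,u_n\rangle,$$

and the last quantity tends to $0$ with $n$. So, along a further subsequence, $|\langle f(u_m),u_n\rangle|\leq\frac18$ for $m\neq n$, and $\Phi(u_m)\geq\frac78$. Thus $\langle f(u_m),u_n-u_m\rangle\geq\frac34$. Uniform continuity now gives c) for a small enough $\eta$.

Fix $N\geq2$ with $r_N>r-\eta\kappa/2$, and put $\gamma=1/N$. Delete finitely many terms so that a) holds, $u_n\in K_N$, and $h(u_n)\leq r+\eta\kappa/2$ for all $n$.

If $\max\lambda_n\leq1-\eta$, then $\sum\lambda_n^2\leq1-\eta$. Since $u_\lambda=\sum_{m,n}\lambda_m\lambda_n\frac{u_m+u_n}2$, convexity gives

$$h(u_\lambda)\leq r+\eta\kappa/2-\eta\kappa<r_N .$$

By the definition of $r_N$, this forces $\Phi(u_\lambda)<1-\gamma$. □

### 3. A system without approximate solutions.

Let $M$ bound $|\langle f(x),y\rangle|$ for $x,y\in\operatorname{co}\{u_n\}$. Choose $k$ so large that

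$$\tfrac12(k-2)-4M\geq\tfrac14k,\qquad (k-2)(1-\gamma/6)-2M\geq k(1-\gamma/4). \tag{2.2}$$

We call the integers $s\geq0$ *states*, and put

$$z_s=\big(u_{\lfloor(s+j)/k\rfloor}\big)_{j=0}^{k-1}\in X^k,\qquad F=\tfrac1kf^k,\qquad \Psi(\mu)=-\langle F(z_\mu),z_\mu\rangle .$$

The $j$-th coordinate of $z_\mu$ is $u_{\lambda^j}$. Here the weights of $\lambda^j$ are the $\mu$-measures of the blocks of states on which $\lfloor(s+j)/k\rfloor$ is constant. So $\Psi(\mu)$ is the average of the numbers $\Phi(u_{\lambda^j})$.

For a state $m$, let $J_m$ be the set of states $s$ with $|s-m|\leq1$. For all but at most two values of $j$, the set $J_m$ lies within one block. We obtain three facts.

(A) If $\Psi(\mu)>1-\gamma$, then $\mu(I)>1-\eta$ for some set $I$ of at most $k$ consecutive states. This follows from Lemma 5b).

(B) If $\mu(J_m)\geq1-2\eta$ and $|s-m|\geq k$, then $\langle F(z_\mu),z_s-z_m\rangle\geq\frac14$. Indeed, $s$ and $m$ lie in different blocks for every $j$, so Lemma 5c) and (2.2) apply.

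(C) There is $\sigma\in(0,\eta)$, independent of $m$, such that $\mu(J_m)\geq1-\sigma$ implies $\Psi(\mu)\geq1-\gamma/3$. Indeed, $\mu(J_m)=1$ gives $\Psi(\mu)\geq1-\gamma/4$ by Lemma 5a) and (2.2), and $f$ is uniformly continuous on bounded sets.

We now attach a toll to each state. The tolls drive a tightly concentrated measure forward, a loosely concentrated one backward, and a dispersed one to the state $0$. A reversal of this kind around a path goes back to Hirsch, Papadimitriou and Vavasis [8]. Here the tolls have to be of finite rank, although the path is infinite.

Put $d=200k$, $\omega(t)=e^{2\pi it/d}$ and $\delta(t)=|\omega(t)-1|$. Choose $\Lambda$ with $\Lambda(\delta(\frac32)-\delta(\frac12))\geq2M+1$. Fix continuous functions $\tau:R\to[-5k,5k]$ and $\beta:R\to[0,\infty)$ such that

$$\tau(\rho)=5k\ \text{ for }\rho\geq1-\tfrac\gamma3,\qquad\quad\tau(\rho)=-5k\ \text{ for }\rho\leq1-\tfrac{2\gamma}3,$$
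$$\beta(\rho)=0\ \text{ for }\rho\geq1-\tfrac{2\gamma}3,\qquad\beta(\rho)=2\Lambda+2M+1\ \text{ for }\rho\leq1-\gamma .$$

Given $\mu$ and $\rho$, let $\zeta=\sum\mu_s\omega(s)$ and $\xi=\omega(\tau(\rho))\,\zeta/\max(|\zeta|,\frac12)$. The tolls are

$$c_s(\mu,\rho)=\Lambda|\xi-\omega(s)|\quad(s\geq1),\qquad c_0(\mu,\rho)=\Lambda\min_{j\in\{-7k,\dots,0\}}|\xi-\omega(j)|-\beta(\rho).$$

**Lemma 6.** For every $\mu$, the numbers $U_s=\langle F(z_\mu),z_s\rangle+c_s(\mu,\Psi(\mu))$ satisfy

$$\sum_s\mu_sU_s-\inf_sU_s\geq\sigma/4 .$$

*Proof.* Suppose not. Call $s$ *bad* if $U_s\geq\inf U+\frac14$. The bad states have total measure less than $\sigma$. We omit the argument $\Psi(\mu)$ from $\tau$ and $\beta$, and note that $|\langle F(z_\mu),z_s\rangle|\leq M$.

If $\Psi(\mu)\leq1-\gamma$, the value of $\beta$ makes every $s\geq1$ bad. Then $\mu_0\geq1-\sigma$, contrary to (C). So $\Psi(\mu)>1-\gamma$.

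Take $I$ as in (A), and let $s_0=\min I$. We have $|\zeta-\omega(s_0)|\leq2\pi/200+2\eta<0.052$. Hence $|\zeta|>\frac12$, and the arguments of $\zeta$ and $\omega(s_0)$ differ by less than $0.06<2\pi\cdot2k/d$. Therefore

$$\xi=\omega(t)\quad\text{for some }t\text{ with }|t-s_0-\tau|\leq2k. \tag{2.3}$$

Let $m$ be a state nearest to $t$. Then $t\geq-7k$, and $|s-m|\leq8k$ for every $s\in I$.

Let $c'_s$ denote the tolls without the term $-\beta$. Each $c'_s$ equals $\Lambda\delta(t-j)$ for an integer $j$, where $j=s$ if $s\geq1$, and $-7k\leq j\leq0$ if $s=0$. For $s=m$ one can take $j$ to be an integer nearest to $t$. For $2\leq|s-m|\leq8k$ one has $\frac32\leq|t-j|\leq16k$. Consequently

$$c'_s\geq c'_m\ \text{ for all }s,\qquad c'_s\geq c'_m+2M+1\ \text{ if }2\leq|s-m|\leq8k. \tag{2.4}$$

Suppose that $\beta>0$ and $m\geq1$. Then $\tau=-5k$, so (2.3) gives $m\leq s_0-3k$. By (2.4) all states of $I$ are bad, which is impossible. Thus $\beta=0$ or $m=0$, and in either case (2.4) holds for the tolls $c_s$ themselves.

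It follows that all states with $2\leq|s-m|\leq8k$ are bad. Hence $\mu(J_m)\geq\mu(I)-\sigma\geq1-2\eta$. By (B) and the first inequality in (2.4), all states with $|s-m|\geq k$ are bad too. So $\mu(J_m)\geq1-\sigma$.

Now (C) gives $\tau=5k$, and (2.3) gives $m\geq s_0+3k$. Then $I$ and $J_m$ are disjoint, although each has measure greater than $\frac12$. □

*Proof of Theorem 3.* The tolls depend on $\Psi(\mu)$, which is not a function of finitely many linear functionals. We recover it by letting the total mass vary slightly.

Let $e_0,\dots,e_d$ be the standard basis of $R^{d+1}$, and let $\mathbf e=\sum e_j$. Put $q_0=e_0$, and $q_s=e_j$ when $s\geq1$, $s\equiv j\pmod d$, $1\leq j\leq d$. Since $\zeta$ is a linear function of $q_\mu$, we can write

$$c_s(\mu,\rho)=\langle v(q_\mu,\rho),q_s\rangle$$

with $v$ continuous. For $0<\theta<1/M$, consider the admissible set

$$K_\theta=\{(1+\theta\rho)(z_\mu,q_\mu):\ \mu\text{ arbitrary},\ |\rho|\leq M\}.$$

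For $q$ in the standard simplex and $|\rho|\leq M$, define

$$V_\theta\big((1+\theta\rho)q\big)=v(q,\rho)+\big(\rho-\langle v(q,\rho),q\rangle\big)\mathbf e ,$$

and extend $V_\theta$ continuously to $R^{d+1}$. Observe that $\langle V_\theta((1+\theta\rho)q),q\rangle=\rho$.

Suppose $\Delta(F\times V_\theta,K_\theta)=0$ for all $\theta$. For each $\theta$ choose $(\mu,\rho)$ giving a residual of at most $\theta^2$, and let $\theta\downarrow0$. By uniform continuity, $F((1+\theta\rho)z_\mu)-F(z_\mu)\to0$.

First compare with the point of $K_\theta$ given by $(\mu,\Psi(\mu))$. This yields

$$\theta\,\big(\rho-\Psi(\mu)\big)\big(\rho-\Psi(\mu)+o(1)\big)\leq\theta^2,$$

so $\rho-\Psi(\mu)\to0$.

Next compare with $(1+\theta\rho)(z_s,q_s)$. Since $\langle\mathbf e,q_\mu-q_s\rangle=0$, we get, uniformly in $s$,

$$\langle F(z_\mu),z_\mu-z_s\rangle+\langle v(q_\mu,\rho),q_\mu-q_s\rangle\leq o(1).$$

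As $v$ is uniformly continuous on compact sets, $\rho$ may be replaced here by $\Psi(\mu)$. This contradicts Lemma 6. So $f^k\times kV_\theta$ is not approximately solvable for some $\theta$. □

This completes the proof of Theorem 2.

**Corollary 1.** Let a class of approximately solvable operators be closed under finite products. Then either all its members are potential, or all of them satisfy (P).

*Proof.* The product of a non-potential operator and an operator violating (P) has neither property. □

**Corollary 2.** An operator $f$ on a Hilbert space satisfies (P) if and only if (\*) has an exact solution for $(f+B)^k$, for every strongly monotone bounded linear $B$, every $k$ and every closed admissible $C$.

*Proof.* If $f$ satisfies (P), so does $f+B-2\varepsilon I$ for small $\varepsilon>0$. Apply Lemma 3 to its powers, with the Hilbert norm, and write the first-order condition for the minimum.

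If $f$ violates (P), so do $f+\varepsilon I$ and $f+\varepsilon I+J$, where $\varepsilon>0$ is small and $J$ is skew of rank two. One of these is not potential, so Theorem 2 applies to it. □

**Remark.** The powers cannot be omitted from Theorem 2. In $\ell_2$, with its standard basis $(e_n)$ and $J$ as above, put

$$f(x)=\sum_n\psi(\|x-e_n\|)(I+J)(x-e_n).$$

Here $\psi\geq0$ is Lipschitz, equals $1$ on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$. This operator is not potential, and it violates (P) along the sequence $\frac34e_n$.

Yet $f$ is approximately solvable. A convex set either contains a zero of $f$, or lies in one of the disjoint open balls $\|x-e_n\|<\frac12$. On such a ball $f$ equals a single summand, and each summand satisfies (P).

## § 3. SOME APPLICATIONS

### 1. Linear operators.

**Theorem 4.** Let $A$ be a bounded linear operator on a real Hilbert space $H$. Consider (\*) for $f(x)=Ax-b$, where $b\in H$ is arbitrary and $C$ is an arbitrary nonempty bounded closed convex set.

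1) All these problems have exact solutions if and only if $A$ is the sum of a monotone and a compact linear operator.

2) All of them have ε-solutions for every $\varepsilon>0$ if and only if $A$ is such a sum or is symmetric.

The skew part of $A$ may have rank two, so the construction of § 2 does not fit into a single copy of $H$. We use an explicit example instead.

**Lemma 7.** On $Z=\ell_2\times R^3$ there is an operator of the form $\nabla W+p\nabla q$, with $W,p,q$ smooth, that is not approximately solvable.

*Proof.* Write the points of $Z$ as $(x,a,\zeta)$, with $x=(x_s)_{s\geq0}$, $a\in R$ and $\zeta\in\mathbb C$. Put $w_s=(e_s,1,i^s)$ and $K=\operatorname{co}\{0,w_0,w_1,\dots\}$.

Let $\alpha(a)$ be nondecreasing and $C^\infty$, equal to $-1$ for $a\leq\frac12$, to $0$ near $\frac34$, and to $\sqrt3$ for $a\geq1$. Put $\chi=\alpha|\alpha|$, $\Lambda=300$, and

$$W_0=\tfrac\Lambda2\Big(a^2-\|x\|^2-2\sum x_sx_{s+1}\Big)+a-2a^2-2x_0,\qquad p_0=\alpha\operatorname{Re}\zeta,\qquad q=|\alpha|\operatorname{Im}\zeta .$$

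The operator $g=\nabla W_0-p_0\nabla q+q\nabla p_0=\nabla(W_0+p_0q)-2p_0\nabla q$ has the required form. At a point of $K$, the numbers $U_s=\langle g,w_s\rangle$ are

$$U_s=\Lambda N_s+1-4a-2[s=0]-\chi\operatorname{Im}(\bar\zeta\,i^s),\qquad N_s=\sum_{|s'-s|\geq2}x_{s'},$$

where $[\,\cdot\,]$ denotes the indicator of a statement. In particular $U_s\geq\Lambda N_s-8$. With $\ell=\min(0,\inf U_s)$, the residual equals

$$\sum x_s(U_s-\ell)+(1-a)|\ell|.$$

Suppose it tends to $0$ along a sequence of points of $K$. We may assume that $a\leq\frac16$ along the whole sequence, or that $a>\frac16$ along it.

In the first case $U_s\geq\frac16$ for $s\geq1$, so the total mass of these $s$ tends to $0$. We then put $m=0$.

In the second case, the total mass of the $s$ with $N_s\geq0.03$ tends to $0$. So eventually some $s$ has $N_s<0.03$, and therefore some $m$ has $x_m>0.04$. Then $N_s>0.04$ whenever $|s-m|\geq2$.

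In both cases the mass outside $\{m-1,m,m+1\}$ tends to $0$. Pass to a subsequence along which $m$ is constant or tends to infinity, and the quantities involved converge. Denote by $x_-,x_*,x_+$ and $U_-,U_*,U_+$ the limits at $m-1,m,m+1$. If $m=0$, put $x_-=0$ and omit $U_-$.

In the limit, $a=x_-+x_*+x_+$. Each of the three $U$'s is at least $\ell$, with equality where the mass is positive. Moreover $\ell=0$ if $a<1$, and $x_*>0$ unless $a=0$ and $m=0$. Direct calculation gives

$$U_--U_*=(\Lambda-2\chi)x_++\chi a-2[m=1],\qquad U_+-U_*=(\Lambda+2\chi)x_--\chi a+2[m=0].$$

If $a=1$, then $\chi=3$. The first formula forces $x_-=0$, and the second then gives $U_+<U_*=\ell$, which is impossible.

If $a\leq\frac12$, then $\chi=-1$. The second formula forces $x_+=0$, and the first then forces $m=0$. But now $U_*=-1-4a<0=\ell$.

If $\frac12<a<1$, then

$$0=x_-U_-+x_*U_*+x_+U_+\leq2\Lambda x_-x_++a(1-4a),$$

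so $2\Lambda x_-x_+>\frac12$. Hence $U_\pm=0$, which gives $\Lambda x_\mp\leq8$. Then $2\Lambda x_-x_+\leq128/300<\frac12$, a contradiction. □

*Proof of Theorem 4.* If $A$ is monotone plus compact, the form $\langle Ax,x\rangle$ is weakly sequentially lower semi-continuous. So we can pass to the limit in (2.1) with $\varphi=0$ and $\varepsilon=0$, obtaining an exact solution. If $A$ is symmetric, then $f$ is potential and Theorem 2 gives ε-solutions.

Suppose now that $A$ is not monotone plus compact. By the spectral theorem for $A+A^*$, there is an infinite-dimensional closed subspace on which $\langle Ax,x\rangle\leq-c\|x\|^2$, with $c>0$.

Given $e,e'\in H$, choose $g_0,g_1,\dots$ inductively in this subspace, with $\langle Ag_s,g_s\rangle=-1$. We require $g_s$ to be orthogonal to $u$, $Au$ and $A^*u$ for every $u\in\{e,e',g_0,\dots,g_{s-1}\}$. Sending an orthonormal basis of a separable Hilbert space to the $g_s$ defines a bounded linear mapping $T_1$ with $T_1^*AT_1=-I$.

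*Let $A$ be nonsymmetric.* Take $e,e'$ with $\langle Ae,e'\rangle-\langle Ae',e\rangle=1$. On $Z'=Z\times R^2$ put $T_0(z,P,Q)=Pe+Qe'$. Then $T_0^*AT_0=L+S$, with $L$ as in Lemma 2 and $S$ symmetric.

Define $T_1$ on $Z'\times R$, with $T_1(0,1)=g_0$, and put

$$T(v,\tau)=T_0v+T_1(\sqrt\kappa\,v,\varepsilon\tau),\qquad b=-g_0/(\varepsilon\|g_0\|^2).$$

The pull-back of $Ax-b$ by $T$ is $(v,\tau)\mapsto((L+S-\kappa I)v,\ 1-\varepsilon^2\tau)$. If every operator $Ax-b$ were approximately solvable, letting $\varepsilon\downarrow0$ would give the hypothesis of Lemma 2 with $Y=\{0\}$ and $d=1$. This contradicts Lemma 7.

*Let $A$ be symmetric.* Define $T_1$ on $L^2(0,1)$. Put $w(t)=1-t$, $b=-AT_1w$ and $C=T_1\{\sqrt t\,u:\|u\|\leq1\}$. A solution of (\*) would satisfy

$$tu+\sqrt t\,w=\lambda u,\qquad\lambda\geq0,\qquad\lambda(1-\|u\|)=0 .$$

So $u=\sqrt t\,(1-t)/(\lambda-t)$. For $\lambda<1$ this function is not in $L^2$. For $\lambda\geq1$ we have $\|u\|^2\leq\frac12$, which forces $\lambda=0$. Hence there is no exact solution. □

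### 2. Elliptic operators.

Let $\Omega\subset R^n$ be nonempty, bounded and open, and let $1<p<\infty$. Let $a:R^n\to R^n$ satisfy

$$|a(\xi)-a(\xi')|\leq c\,(1+|\xi|+|\xi'|)^{p-1-\alpha}|\xi-\xi'|^\alpha$$

for some $0<\alpha\leq\min(1,p-1)$. By Hölder's inequality, $f(u)=-\operatorname{div}a(\nabla u)$ is an operator on $W_0^{1,p}(\Omega)$.

**Theorem 5.** The operator $f$ is approximately solvable if and only if it is potential or $a$ is monotone. If $f$ is not potential, then (\*) has a solution on every nonempty bounded closed convex set if and only if $a$ is monotone.

*Proof.* For monotone $a$, exact solutions exist by [3], [7]. For potential $f$, use Theorem 2.

Conversely, let $f$ be approximately solvable. Given $k$, choose disjoint copies $x_j+r\Omega$ of $\Omega$ inside $\Omega$, for $j=1,\dots,k$. The pull-back of $f$ by

$$(u_1,\dots,u_k)\mapsto\sum_j r\,u_j\big((\cdot-x_j)/r\big)$$

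is $r^nf^k$. So all powers of $f$ are approximately solvable. By Theorem 2, $f$ is potential or satisfies (P).

In the latter case we use the usual oscillation argument (cf. [1]). Given $\xi\neq\xi'$, put $\nu=(\xi-\xi')/2$. Take $u$ with $\nabla u=(\xi+\xi')/2$ on a ball $B\subset\Omega$, and let

$$v_m(x)=\min\{m^{-1}\operatorname{dist}(m\,\nu\cdot x,2\mathbb Z),\ \operatorname{dist}(x,R^n\setminus B)\}.$$

Then $v_m\xrightarrow[w]{}0$, and $\langle f(u+v_m),v_m\rangle\to\frac12|B|\,(a(\xi)-a(\xi'))\cdot\nu$. By (P) this limit is nonnegative, so $a$ is monotone. □

### 3. Quasi-variational inequalities.

When the constraint depends on the unknown, as in the last part of [14], being potential no longer helps.

**Theorem 6.** An operator $f$ on $X$ satisfies (P) if and only if the following holds for every $m$ and every closed admissible $C\subset X^m$. Let $E$ assign to each $x\in C$ a nonempty closed convex subset of $C$, continuously from the weak topology to the Hausdorff metric. Then for every $\varepsilon>0$ there is $\bar x\in E(\bar x)$ with

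$$(\forall y\in E(\bar x))\quad\langle f^m(\bar x),y-\bar x\rangle\geq-\varepsilon .$$

*Proof.* Let $f$ satisfy (P). With $|\cdot|$ as in Lemma 3, put

$$\phi(x,y)=\langle f^m(x),y\rangle+\varepsilon|y|^2+\Lambda\operatorname{dist}(y,E(x)),$$

where $\Lambda$ exceeds the Lipschitz constant in $y\in C$ of the sum of the first two terms, uniformly in $x\in C$. By Kakutani's theorem, each polytope $\operatorname{co}A\subset C$ contains a point $x_A$ minimizing $\phi(x_A,\cdot)$ on it.

Now repeat the proof of Lemma 3. Along a sequence $x_n\xrightarrow[w]{}\bar x$, the functions $\operatorname{dist}(\cdot,E(x_n))$ converge uniformly. So (2.1) holds up to $o(1)$, with $\varphi=\Lambda\operatorname{dist}(\cdot,E(\bar x))$. We obtain $\bar x$ minimizing $\phi(\bar x,\cdot)$ on $C$. The choice of $\Lambda$ forces $\bar x\in E(\bar x)$, and the required inequality holds with error $\varepsilon\sup_C|y|^2$.

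Conversely, let $f$ violate (P). Theorem 3 gives $k$, $V$ and a closed admissible $K$ with $\Delta(f^k\times V,K)>0$. Let $B$ be a closed ball containing $q+V(q)$ for all $(z,q)\in K$. By Lemma 1a), the operator

$$G(z,q,p)=(f^k(z),\,p-q,\,q-p)$$

is derived from $f$. Approximate it on $K\times B$ by $c\,\Theta^*f^m$. We may take $\Theta$ injective: repeat its coordinates many times, divide $c$ accordingly, and adjoin one injective linear mapping into a power of $X$.

Then $\Theta$ is a weak homeomorphism of $K\times B$ onto a closed admissible set $C$. Define

$$E(\Theta(z,q,p))=\Theta\big(K\times\{q+V(q)\}\big).$$

This mapping has the required continuity. At a point with $x\in E(x)$ we have $p-q=V(q)$. So the residual of $f^m$ on $E(x)$ is at least $\Delta(f^k\times V,K)/(2c)$, provided the approximation is close enough. □
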